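# From coarse training to fine sampling: How many time steps certify a diffusion sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion samplers can be trained with a few randomly placed time steps and then run with many. We determine how many training steps are needed for a small training loss to guarantee an accurate $M$-step sampler, assuming no regularity of the learned drift. For targets on $\mathbb R^d$ with $\log\log M\lesssim d\le M$, the answer is of order $\sqrt{d\log\log M}\,\log M$. For mixtures of $K\gtrsim\log M$ Gaussians, the first factor is replaced by $\log K$ when that is smaller. The lower bound applies to every distribution over time grids. It is attained by grids that alternate long steps with bursts of short ones. Grids with steps of comparable length need at least order $\min\{d,M\}$ steps, and the three schemes of Berner et al. need order $M$, already in one dimension.

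## 1 Introduction

Let $p\propto\exp(-\mathcal E)$ be a density on $\mathbb R^d$ that we wish to sample using only evaluations of the energy $\mathcal E$. Diffusion samplers (Zhang & Chen, 2022; Richter & Berner, 2024; Sendera et al., 2024) do this by learning the drift $u$ of the stochastic differential equation

$$dX_t=u(X_t,t)\,dt+dW_t,\qquad X_0=0,\tag{1}$$

so that $X_1$ has law close to $p$. Each training iteration simulates (1), at a cost proportional to the number of time steps.

Berner et al. (2026) proved that, for a fixed smooth drift, discretized trajectory-level objectives converge to their continuous-time versions as the mesh shrinks. On this basis they proposed training and sampling on different grids. In their experiments, ten random training steps often compete with one hundred uniform ones.

Their limit theorems do not say how coarse the training grid may be. The drift is a product of training, so its smoothness is not known in advance, whereas its loss can be estimated. We therefore ask when a small loss on coarse grids *certifies* the sampler on a fine grid. We answer this up to constant factors:

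1. We prove a lower bound on the number of training steps for **every** distribution over grids. Below it, some smooth drift has almost zero training loss, yet its fine-grid samples are almost singular to the target (Proposition 3.2).
2. We give a scheme that meets this bound. Its guarantee holds for every measurable drift and every target with a positive density (Proposition 3.3).

The same analysis shows which features of a scheme matter:

3. The Uniform, Random and Equidistant schemes of Berner et al. certify only a constant-factor saving. Any scheme with steps of comparable length pays $d$ in place of $\sqrt d$ (Propositions 4.1 and 4.2).

The closest earlier construction is that of Xun & Price (2026), who use random Gaussian mixtures to bound the number of score queries needed at inference time. Appendix A describes this connection and other related work.

## 2 Training and sampling on different grids

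We work in the experimental setting of Berner et al.: the prior is a point mass, and the noising process is a Brownian bridge. The constant diffusion rate is scaled to one.

### 2.1 Policies and path measures

**Target path measure.** Let $\mathbb B$ be Wiener measure on $C([0,1],\mathbb R^d)$ and let $f=p/\mathcal N(0,I)$. The target and the noising process define the Markov measure $\mathbb Q=f(X_1)\,\mathbb B$.

**Euler–Maruyama policies.** A grid is a set $T=\{0=t_0<\dots<t_N=1\}$, with steps $\Delta t_n=t_{n+1}-t_n$. Let $\mathbb P_T$ be the law of (1) when the drift is held at $u(X_{t_n},t_n)$ on each $[t_n,t_{n+1})$. Set

$$G(u,T)=\mathrm{KL}(\mathbb P_T\,\|\,\mathbb Q)=\mathbb E_{\mathbb P_T}\Big[\tfrac12\sum_n\Delta t_n|u(X_{t_n},t_n)|^2-\log f(X_1)\Big],\tag{2}$$

where the last expression is valid when its terms are integrable. Both measures join grid points by Brownian bridges. Hence $G$ is also the KL divergence between the discrete trajectories, which is the ELBO gap reported by Berner et al.

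### 2.2 Discretization schemes and certification

A *scheme* is a distribution over grids. Its cost and training loss are

$$N_{\rm train}=\mathbb E N,\qquad \mathcal L(u)=\mathbb E\,G(u,T).$$

The path integral sampler minimizes $\mathcal L$. On-policy trajectory balance and VarGrad have the same expected gradient up to a constant factor (Berner et al., 2026, §2.1).

Sampling uses the uniform grid $T_M=\{i/M:0\le i\le M\}$. Let $\mathrm{Err}(u)$ be the total variation distance between $p$ and the law of $X_1$ under $\mathbb P_{T_M}$.

Let $\mathcal C_{d,K}$ be the class of mixtures of at most $K$ Gaussians on $\mathbb R^d$, with arbitrary weights, means and nonsingular covariances. Let $\mathcal C_{d,\infty}$ be the class of all positive densities.

**Definition 2.1** (Certification). A scheme *certifies $\mathcal C_{d,K}$ at level $\varepsilon$* if $\mathcal L(u)\le\varepsilon$ implies $\mathrm{Err}(u)\le1/2$, for all $p\in\mathcal C_{d,K}$ and all measurable $u$. We write $N^*_\varepsilon$ for the infimum of $N_{\rm train}$ over such schemes.

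## 3 The optimal number of training steps

Throughout, put

$$L=\log\log\big(16+M/\sqrt d\big),\qquad D=\min\big\{\sqrt{dL},\ \log K\big\}.$$

**Theorem 3.1** (Cost of certification). *There are absolute constants $\varepsilon_0,C>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$, there is $c>0$ with the following property. If*

$$\min\{d,\log K\}\ge\max\{1/c,\ \log\log(16+M)\},\tag{3}$$

*then*

$$c\,D\log(1+M/D)\ \le\ N^*_\varepsilon\ \le\ C\,D\log(1+M/D).$$

For general targets and $M\ge d$, this order is $\sqrt{d\log\log M}\,\log M$. For $M\le\sqrt d$ it is $M$, so only a constant factor can be saved. All proofs are in Appendix B.

### 3.1 Lower bound: Modes that coarse grids miss

**Proposition 3.2** (Failure of every cheap scheme). *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds under (3). For any scheme with $N_{\rm train}\le cD\log(1+M/D)$, there are a mixture $p$ of at most $K$ unit-covariance Gaussians and a smooth, compactly supported drift $u$ with*

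$$\mathcal L(u)\le\varepsilon\qquad\text{and}\qquad\mathrm{Err}(u)\ge1-\varepsilon.\tag{4}$$

The target puts almost all its mass on $\mathcal N(0,I)$ and the rest on many randomly placed modes. The drift is zero unless the likelihood ratio of one of these modes exceeds a threshold, in which case it steers towards that mode.

A Brownian path crosses the threshold with high probability, but only briefly. The fine sampler observes these crossings and is captured, while the coarse sampler usually misses them. Even when the coarse sampler is captured, it ends in a true mode of $p$, so its loss stays bounded.

The crossings can be placed at any of about $\log(M/D)$ dyadic time scales. Using all scales together also allows stronger modes to be hidden, which produces the iterated logarithm.

### 3.2 Upper bound: Long steps and bursts

Fix an integer $\lambda\ge32$. Partition $\{0,\dots,M-1\}$ into consecutive blocks $\mathcal I_1,\dots,\mathcal I_J$. We require that the first and last blocks have size at most $\lambda$, and that adjacent sizes differ by a factor of at most 4. The **Burst** scheme draws a grid as follows.

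- A fair coin selects either the even or the odd blocks.
- In a selected block of size $m\le\lambda$, every index is kept.
- In a selected block of size $m>\lambda$, each index is kept independently with probability $\lambda/(2m)$.

The grid consists of $0$, $1$ and the times $i/M$ for kept indices $i$. Thus $N_{\rm train}\le\min\{M,1+\lambda J\}$. If $M\le\lambda$, one block suffices. Otherwise, repeatedly halving the first and last blocks gives a valid partition with $J\le2\lceil\log_2(M/\lambda)\rceil$.

**Proposition 3.3** (Guarantee for the Burst scheme). *Let $p\in\mathcal C_{d,K}$ with $K\le\infty$. Let $u$ be measurable with $\mathcal L(u)\le\varepsilon$, where $0<\varepsilon\le1$, and put $y=\log(eJ/\varepsilon)$. Then*

$$\mathrm{Err}(u)^2\le C\varepsilon\left(1+\frac{y+\min\{\sqrt{dy},\ \log K\}}{\lambda}\right).$$

*If $p$ is log-concave, then $\mathrm{Err}(u)^2\le C\varepsilon$. The constant $C$ is absolute.*

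In particular, $O(\log M)$ steps certify log-concave targets in every dimension.

The proof rests on two observations. First, at a random time the training chain may keep its old velocity or query a new one. A small loss forces both choices to fit $\mathbb Q$, so they rarely disagree. Second, the increments of $\mathbb Q$ are exchangeable. A large change of velocity must therefore persist into the next long step, where it inflates the squared norm of the increment. Such norms fluctuate only on the scale $\sqrt d$.

The proposition does not assert that a small loss is attainable on a given partition. It does allow finer partitions, which can be used to reduce the loss.

## 4 Consequences for existing schemes

**Short initial steps are necessary.** In the Uniform, Random and Equidistant schemes of Berner et al., the first grid point satisfies $\Pr(t_1<t)\le10N_{\rm train}t$. The next result shows that all three fail once $N_{\rm train}/M$ is below a constant.

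**Proposition 4.1** (A one-dimensional example). *For every $\varepsilon\in(0,1)$ there is $c>0$ such that, if $\Pr(t_1<1/(cM))\le c$, then (4) holds for a mixture of two unit-variance Gaussians on $\mathbb R$ and a smooth, compactly supported drift.*

**Long steps are necessary.** Adding points near the ends of $[0,1]$ is not enough. Let $\rho=\mathbb E\sum_n\Delta t_n^2$, the mean length of the step containing a uniformly random time.

**Proposition 4.2** (The price of even steps). *For every $\varepsilon\in(0,1)$ there is $c>0$ such that, if $N_{\rm train}\le c\min\{M,\sqrt{d/\rho}\}$, then (4) holds for a finite Gaussian mixture on $\mathbb R^d$ and a smooth, compactly supported drift.*

If $\rho=O(1/N_{\rm train})$, certification therefore requires $N_{\rm train}\gtrsim\min\{d,M\}$.

**The ELBO gap does not transfer.** Total variation in Proposition 3.3 cannot be replaced by the fine-grid ELBO gap.

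**Proposition 4.3** (No certificate in KL). *Let $p=\mathcal N(0,1)$, $M\ge3$ and $\varepsilon>0$. There is a measurable drift with $G(u,T_M)=\infty$ and $G(u,T)\le\varepsilon$ for every grid $T$ with fewer than $M$ steps.*

## 5 Conclusion

Coarse training admits a nonasymptotic guarantee without smoothness assumptions, and under (3) we have found its optimal cost. The number of training steps can be logarithmic in the number of sampling steps, provided the grid is suitably uneven.

These results describe what a small loss guarantees. Our counterexamples are near-minimizers whose derivatives grow with $d$ and $M$, and we do not claim that gradient descent finds them. They are therefore compatible with the experiments of Berner et al. The constants are not optimized. The range $\min\{d,\log K\}<\log\log(16+M)$, off-policy losses and learned noising processes remain open.

## References

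- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
- J. Berner, L. Richter, M. Sendera, J. Rector-Brooks, N. Malkin. From discrete-time policies to continuous-time diffusion samplers: Asymptotic equivalences and faster training. TMLR, 2026. arXiv:2501.06148.
- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.
- F. Krzakala, L. Zdeborová. Hiding quiet solutions in random constraint satisfaction problems. *Phys. Rev. Lett.*, 2009.
- G. Lorden. On excess over the boundary. *Ann. Math. Statist.*, 1970.
- A. Montanari, V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.
- K. Ott, P. Katiyar, P. Hennig, M. Tiemann. ResNet after all: Neural ODEs and their numerical solution. ICLR, 2021.
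- L. Richter, J. Berner. Improved sampling via learned diffusions. ICLR, 2024.
- M. Sendera et al. Improved off-policy training of diffusion samplers. NeurIPS, 2024.
- V. Spokoiny. Adaptive hypothesis testing using wavelets. *Ann. Statist.*, 1996.
- R. Wolff. Poisson arrivals see time averages. *Oper. Res.*, 1982.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
- Q. Zhang, Y. Chen. Path integral sampler: A stochastic control approach for sampling. ICLR, 2022.
- Y. Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757, 2026.

## A Additional related work

**Lower bounds for diffusion sampling.** Xun & Price (2026) show that sampling with an approximate score oracle takes $\widetilde\Omega(\sqrt d)$ queries. Two of our devices appear in their proof: a random codebook whose log-size is uniformly distributed, and a drift that switches on at a likelihood threshold. In their setting the few-step algorithm fails. Here it must succeed in KL while the many-step sampler fails. We use a first-passage argument that loses no logarithms and works across all time scales.

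**Losses and sampling error.** Guarantees for diffusion models (Chen et al., 2023; Benton et al., 2024) assume that the score is accurate under the target process at the sampling times. Proposition 3.3 instead starts from an on-policy loss on other grids. Montanari & Vu (2025) and Zhou (2026) give examples in which good score matching coexists with poor sampling. Ott et al. (2021) observed that neural ODEs trained with coarse solvers can deteriorate under finer ones.

**Techniques.** Comparing planted and null ensembles follows the idea of quiet planting (Krzakala & Zdeborová, 2009). Gaining an iterated logarithm by mixing over scales is familiar from adaptive testing (Spokoiny, 1996). Averaging an overshoot over the threshold goes back to Lorden (1970). Our use of random marks is a discrete form of the principle that Poisson arrivals see time averages (Wolff, 1982).

## B Theory details

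### B.1 Assumptions and standard facts

Targets have positive densities, and drifts are Borel measurable. The letter $C$ denotes absolute constants, and $\mathcal F_t$ is the filtration of the path.

We use the chain rule and data processing for KL, Pinsker's inequality, and the maximal inequality for nonnegative supermartingales. We also use the Donsker–Varadhan inequality $\mathbb E_P\phi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\phi$, valid when the negative part of $\phi$ is $P$-integrable. Applying it to $(\phi-y)1_F$ for an event $F$ gives

$$\mathbb E_Qe^\phi\le1\quad\Longrightarrow\quad\mathbb E_P[\phi;F]\le\mathrm{KL}(P\|Q)+yP(F)+e^{-y}.\tag{5}$$

Let $\Delta,\Delta'$ be the increments of $X$ over disjoint subintervals of $[t,1]$, of lengths $h,h'$. Under $\mathbb Q$, conditionally on $\mathcal F_t$,

$$\Delta-\tfrac h{h'}\Delta'\sim\mathcal N\big(0,(h+h^2/h')I\big),\quad\text{independently of }\Delta+\Delta'.\tag{6}$$

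Indeed, under $\mathbb B$ this Gaussian vector is independent of $(\mathcal F_t,\Delta+\Delta',X_1)$, and $d\mathbb Q/d\mathbb B$ depends only on $X_1$.

The cost of holding the velocity $v$ for time $h$ is

$$\kappa_{t,h}(x,v)=\mathrm{KL}\big(\mathcal N(x+hv,hI)\,\big\|\,\mathbb Q(X_{t+h}\in\cdot\mid X_t=x)\big).$$

### B.2 Formal definition of the hard instances

**Components.** Fix $S\in[2,\infty]$. Let $p_\mu=\mathcal N(\mu,(1-1/S)I)$, with path measure $\mathbb Q_\mu$. Let $\Lambda_\mu(X_t,t)$ be the density of $\mathbb Q_\mu$ with respect to $\mathbb B$ on $\mathcal F_t$. Explicitly,

$$\Lambda_\mu(x,t)=e^{\langle\mu,x\rangle-t|\mu|^2/2}\quad(S=\infty),\qquad \Lambda_\mu(x,t)=\frac{\mathcal N(S\mu;\,x,(S-t)I)}{\mathcal N(S\mu;\,0,SI)}\quad(S<\infty).$$

These are Brownian motion with drift $\mu$ and Brownian motion conditioned on $X_S=S\mu$, respectively.

A transition of $\mathbb Q_\mu$ of length $h$ is $\mathcal N(x+h\nabla\log\Lambda_\mu,\,h(1-r)I)$, where $r=h/(S-t)\le1/2$. The KL divergence of the Euler–Maruyama step from it is $\frac d2\big(\frac r{1-r}+\log(1-r)\big)\le dr^2$. Over a grid, these divergences sum to at most

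$$\Gamma(T)=4dS^{-2}\sum_n\Delta t_n^2.$$

**Threshold drifts.** Take distinct nonzero means $\mu_1,\dots,\mu_R$, start times $t_k^->0$, a threshold $\vartheta\le\log R$ and a weight $\pi\in(0,1/2]$. Define

$$p=(1-\pi)\mathcal N(0,I)+\frac\pi R\sum_kp_{\mu_k},\qquad V(x,t)=\max\Big\{0,\max_{k:\,t_k^-\le t}\big(\log\Lambda_{\mu_k}(x,t)-\vartheta\big)\Big\}.\tag{7}$$

Set $u=0$ where $V=0$. Elsewhere set $u=\nabla\log\Lambda_{\mu_k}$ for the least maximizing $k$.

**Ensembles.** A *codeword* is a random pair $(\mu,\mathcal J)$. Here $\mu$ has a density, and $\mathcal J=[t^-,t^+)$ has endpoints in $T_M\setminus\{0\}$. Put $Y_t=\log\Lambda_\mu(X_t,t)$. The *null law* draws $X\sim\mathbb B$ independently of the codeword. The *planted law* $\overline{\mathbb Q}$ has density $e^{Y_{t^+}}$ with respect to the null law.

For a given scheme, call the codeword distribution *$(\delta,\ell)$-hidden* if there is a constant $\ell_0\in[0,\ell]$ such that the following hold.

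- **(H1)** The law of $X$ under $\overline{\mathbb Q}$ is within $\delta$ of $\mathbb B$ in total variation.
- **(H2)** Under $\overline{\mathbb Q}$ given $\mathcal J$, the mean $g(t)$ of $Y_t$ satisfies $g(t^-)=\ell_0$ and $g(t^+)=\ell_0+\ell$. It increases by at most 1 on each step of $T_M$ in $[t^-,t^+]$. Moreover, $\mathrm{Var}(Y_{t'}-Y_t)\le3(g(t')-g(t))$ for $0\le t\le t'\le t^+$.
- **(H3)** For $T$ independent of the codeword, $\max\{1,\mathbb E|T\cap\mathcal J|\}\le\delta\ell$ and $\max\{\mathbb E\Gamma(T),\Gamma(T_M)\}\le\delta$.

Lemma B.3 shows that a hidden ensemble with $\delta=\delta(\varepsilon)$ yields (4), using at most $e^{3\ell}$ components.

### B.3 Proofs of results from the main text

**Proof of Theorem 3.1.** For $\varepsilon<1/2$, the lower bound is Proposition 3.2.

For the upper bound, use the halving partition with $\lambda=32+\lceil D\rceil$. Then $N_{\rm train}\le CD\log(1+M/D)$, and $y_0=\log(eJ)$ satisfies $y_0\le C\log\log(16+M/\lambda)$.

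If $D=\sqrt{dL}$, then $\lambda\ge\sqrt d$, so $y_0\le CL$, and $L\le d$ by (3). If $D=\log K$, then $y_0\le CD$ by (3). In both cases $y_0+\min\{\sqrt{dy_0},\log K\}\le C\lambda$.

Since $y\le y_0\log(e/\varepsilon)$, Proposition 3.3 gives $\mathrm{Err}(u)^2\le C\varepsilon\log(e/\varepsilon)$. This is at most $1/4$ for small $\varepsilon$. ∎

**Proof of Proposition 3.2.** Take $\delta$ from Lemma B.3, $S=\infty$ and $\gamma=\delta/10$. Put

$$\ell=\lfloor\min\{\gamma D,M/2\}\rfloor,\qquad n=\lfloor\log_2(M/\ell)\rfloor\ge1.$$

We have $D\ge c^{-1/2}$ and $1\le N_{\rm train}\le cM$, so $\ell\ge1/\delta$ for small $c$. Also $e^{3\ell}\le K$. Since $L\le d$, we have $4\ell/d\le4\gamma\le1/2$.

Draw $j$ uniformly from $\{1,\dots,n\}$. Set $t^+=2t^-=2^j\ell/M$, and draw $\mu\sim\mathcal N(0,\nu I)$ with $\nu=4\ell/(dt^+)$. We check that this ensemble is $(\delta,\ell)$-hidden.

*(H2).* Under the planted law, $Y_t=\langle\mu,W_t\rangle+t|\mu|^2/2$ for $t\le t^+$. Thus $g(t)=2\ell t/t^+$ and $\ell_0=\ell$, and each fine step increases $g$ by $2^{1-j}\le1$. An increment of length $h$ has variance $\nu dh+\nu^2dh^2/2$. This is at most $3\nu dh/2$, because $\nu h\le4\ell/d\le1$.

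*(H1).* For two independent codewords,

$$\mathbb E_{\mathbb B}\big[e^{Y_{t^+}}e^{Y'_{t'^+}}\big]=\exp\big(\langle\mu,\mu'\rangle\min\{t^+,t'^+\}\big).$$

Given $j$ and $j'$, its mean is

$$\big(1-(4\ell/d)^2\,2^{-|j-j'|}\big)^{-d/2}\le\exp\big(q\,2^{-|j-j'|}\big),\qquad q=16\ell^2/d\le16\gamma^2L.$$

By convexity of the exponential, the $\chi^2$-divergence of the planted path law from $\mathbb B$ is at most

$$3(e^q-1)/n\le48\gamma^2e^L/n.$$

Now $M<2^{n+1}\ell$ and $\ell\le\sqrt{dL}$ give $16+M/\sqrt d\le2^{n+4}\sqrt L$. Taking logarithms, $e^L\le(n+4)\log2+e^L/2$, so $e^L\le7n$. The total variation distance is therefore at most $\frac12\sqrt{336}\,\gamma\le\delta$.

*(H3).* Here $\Gamma=0$. The $n$ windows are disjoint, so $\mathbb E|T\cap\mathcal J|\le N_{\rm train}/n$.

If $\gamma D\le M/2$, then $\ell\ge\gamma D/2$ and $n\ge\frac12\log(1+M/D)$. Otherwise $\ell\ge M/3$. Either way, $\ell n\ge\frac\gamma4D\log(1+M/D)$. Hence $\mathbb E|T\cap\mathcal J|\le4c\ell/\gamma\le\delta\ell$ for small $c$.

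Lemma B.3 completes the proof. ∎

**Proof of Proposition 3.3.** Condition on the parity, and let $\mathcal A$ be the union of the selected blocks. The conditional loss is at most $2\varepsilon$.

Call a selected block *large* if its size $m$ exceeds $\lambda$. Within such a block put

$$\theta=\lambda/m,\qquad k=\lfloor m/\lambda\rfloor,\qquad h=k/M,$$

so that $1/2\le k\theta\le1$. Generate its grid points by *marking* each index with probability $\theta$ and keeping each mark on a fair coin toss. Let $\omega$ collect all marks and coins. Both neighbors of a large block exist, have size at least $m/4$, and contain no marks.

Restrict all path measures to the variables $Z_i=X_{i/M}$. Let $u_i=u(Z_i,i/M)$, and let $U_i$ be the velocity used in training on fine step $i$. Thus $U_i=u_i$ if $i$ is kept or $i=0$, and $U_i=U_{i-1}$ otherwise.

Let $\mathbb T$ be the training law of $(\omega,Z)$, with expectation $\mathbb E$. When comparing $\mathbb T$ with a law of $Z$ alone, we adjoin an independent $\omega$ to the latter. With $G_i=\kappa_{i/M,1/M}(Z_i,U_i)$, the chain rule gives

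$$\mathrm{KL}(\mathbb T\|\mathbb Q)=\mathbb E\sum_iG_i\le2\varepsilon.\tag{8}$$

*Step 1: Old and new velocities rarely disagree.* For $i$ in a large block, define

$$\delta_i=h|u_i-U_{i-1}|^2,\qquad \kappa_i=\kappa_{i/M,h}(Z_i,u_i)+\kappa_{i/M,h}(Z_i,U_{i-1}).$$

Both are determined by the history $\mathcal H_i$, consisting of $Z_0,\dots,Z_i$ and the marks and coins before $i$.

Call a mark $i$ *isolated* if none of $i+1,\dots,i+k-1$ is marked. Given $\mathcal H_i$ and a mark at $i$, isolation has probability at least $(1-1/k)^{k-1}\ge1/e$. Independently of this, $U_i$ equals $u_i$ or $U_{i-1}$ with probability $1/2$ each.

At an isolated mark the velocity is held for $k$ steps. By the chain rule and data processing, the conditional mean of $G_i+\dots+G_{i+k-1}$ is then at least $\kappa_{i/M,h}(Z_i,U_i)$. These stretches are disjoint for distinct isolated marks. Hence (8) and Lemma B.1(a) give

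$$\mathbb E\sum_{i\text{ marked}}\kappa_i\le4e\varepsilon,\qquad \mathbb E\sum_{i\text{ marked}}\min\{1,\delta_i\}\le36e\varepsilon.\tag{9}$$

Let $\tau$ be the first mark with $\delta_i>1$. Then $\mathbb T(\tau<\infty)\le C\varepsilon$. Put $\Xi=\mathbb E[\delta_\tau;\tau<\infty]$.

*Step 2: Reduction to $\Xi$.* Let $\mathbb P^{\mathcal A}$ be the Markov chain that uses the fine Euler–Maruyama kernel for $i\in\mathcal A$ and the kernel of $\mathbb Q$ otherwise. Let $\mathbb T'$ follow $\mathbb T$ on steps $i<\tau$ and $\mathbb P^{\mathcal A}$ on steps $i\ge\tau$. Then $\mathrm{TV}(\mathbb T,\mathbb T')\le C\varepsilon$, and

$$\mathrm{KL}(\mathbb T'\|\mathbb P^{\mathcal A})\le2\varepsilon+\mathbb E\sum_{i\in\mathcal A,\ i<\tau}\frac{|U_i-u_i|^2}{2M}.$$

The summand vanishes outside large blocks. Inside them it is at most $\delta_i/(2k)\le\theta\delta_i$. Since $\{i\le\tau\}\in\mathcal H_i$,

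$$\mathbb E[\theta\delta_i;\,i\le\tau]=\mathbb E[\delta_i;\,i\le\tau,\ i\text{ marked}].$$

By (9), the divergence is therefore at most $C\varepsilon+\Xi$. Pinsker's inequality and (8) give $\mathrm{TV}(\mathbb P^{\mathcal A},\mathbb Q)\le C\sqrt{\varepsilon+\Xi}$.

The density of $\mathbb P_{T_M}$ with respect to $\mathbb Q$ is the product of the densities of $\mathbb P^{\mathcal A}$ and $\mathbb P^{\mathcal A^c}$. Since $(1-ab)_+\le(1-a)_++(1-b)_+$ for $a,b\ge0$,

$$\mathrm{Err}(u)\le\mathrm{TV}(\mathbb P^{\mathcal A},\mathbb Q)+\mathrm{TV}(\mathbb P^{\mathcal A^c},\mathbb Q).$$

The second term corresponds to the other parity. It thus suffices to bound $\Xi$.

*Step 3: Gaussian mixtures and log-concave targets.* In a large block, $t=i/M$ satisfies $t(1-t)\ge m/(8M)$. Hence $h/(t(1-t))\le8/\lambda\le1/4$. Lemma B.1(b) gives

$$\delta_i\le12\kappa_i+384\,\Phi_i/\lambda,\qquad\text{where }\Phi_i=\Phi(Z_i,i/M).$$

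For log-concave targets $\Phi=0$, so (9) gives $\Xi\le C\varepsilon$.

For mixtures, the expected number of marks is at most $\lambda J$. We may therefore apply (5) to $\mathbb T$ and $\mathbb Q$, with

$$\phi=\log\sum_{i\text{ marked}}e^{\Phi_i}-\log(\lambda JK),\qquad F=\{\tau<\infty\}.$$

This gives $\mathbb E[\Phi_\tau;F]\le C\varepsilon(y+\log K+\log\lambda)$, and so $\Xi\le C\varepsilon\big(1+(y+\log K)/\lambda\big)$.

*Step 4: Consecutive long steps have similar velocities.* Now let $p$ be arbitrary, and fix a large block $\mathcal I_j$. The velocity takes a single value $v_-$ on $\mathcal I_{j-1}$ and a single value $v_+$ on $\mathcal I_{j+1}$.

Let $F_j$ be the event that $\tau\in\mathcal I_j$ and $\tau$ is isolated. Let $\mathcal G_j$ be the expected sum of the $G_i$ over these three blocks. Then $\sum_j\mathcal G_j\le4\varepsilon$ and $\sum_j\mathbb T(F_j)\le C\varepsilon$.

Put $w=\lfloor m/8\rfloor$ and $h'=w/M$, so that $h/h'\le16/\lambda$. Let $\Delta_\pm$ be the increment of $Z$ over the last $w$ steps of $\mathcal I_{j\pm1}$, and set

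$$\xi=\frac{\Delta_--h'v_-}{\sqrt{h'}},\qquad\zeta=\frac{\Delta_+-h'v_-}{\sqrt{h'}}.$$

Let $\mathbb Q_j$ follow $\mathbb T$ before $\mathcal I_{j-1}$ and the kernels of $\mathbb Q$ from then on. On paths up to the end of $\mathcal I_{j+1}$, we have $\mathrm{KL}(\mathbb T\|\mathbb Q_j)=\mathcal G_j$.

The velocity $v_-$ is known at the start of $\mathcal I_{j-1}$. So by (6), under $\mathbb Q_j$ the vector $\zeta-\xi$ is $\mathcal N(0,2I)$ and independent of $\zeta+\xi$. Consequently, for every $\gamma$,

$$\mathbb E_{\mathbb Q_j}\exp\big(\gamma(|\zeta|^2-|\xi|^2)-\gamma^2|\zeta+\xi|^2\big)=1.$$

Take $\gamma=\min\{1/8,\sqrt{y/d}\}$ and $\gamma_\pm=\gamma\pm2\gamma^2$, and define

$$\phi=\gamma_-|\zeta|^2-\gamma_+|\xi|^2,\qquad \psi=\gamma_+(|\xi|^2-d)-2\gamma_+^2d.$$

Since $|\zeta+\xi|^2\le2|\zeta|^2+2|\xi|^2$, we have $\mathbb E_{\mathbb Q_j}e^\phi\le1$. Under $\mathbb T$, $\xi$ is standard Gaussian, and $\gamma_+\le1/4$, so $\mathbb Ee^\psi\le1$. Moreover,

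$$\phi+\psi\ge\gamma_-(|\zeta|^2-d)-8\gamma^2d.$$

Under $\mathbb T$, $\zeta$ equals $\sqrt{h'}(v_+-v_-)$ plus a standard Gaussian independent of $(v_-,v_+,F_j)$. Apply (5) to $\phi$ with reference law $\mathbb Q_j$ and to $\psi$ with reference law $\mathbb T$. Adding the results gives

$$\tfrac34\gamma\,\mathbb E\big[h'|v_+-v_-|^2;F_j\big]\le\mathcal G_j+10y\,\mathbb T(F_j)+2e^{-y}.$$

Summing over large blocks,

$$\sum_j\mathbb E\big[h|v_+-v_-|^2;F_j\big]\le\frac{C\varepsilon y}{\lambda\gamma}\le C\varepsilon\,\frac{y+\sqrt{dy}}{\lambda}.\tag{10}$$

*Step 5: The velocity at $\tau$ persists.* Condition on $\omega$ and $Z_0,\dots,Z_\tau$, on the event $F_j$. Let $\bar v$ be the conditional mean of $v_+$, which exists by (10).

Since $k+w\le m/4$, the $k$ steps starting at $\tau$ are disjoint from those defining $\Delta_+$. Consider

$$Z_{\tau+k}-Z_\tau-(h/h')\Delta_+.$$

Under $\mathbb T$ its conditional mean is $h(U_\tau-\bar v)$. Under the kernels of $\mathbb Q$ it is a centered Gaussian with covariance at most $2hI$, by (6). Donsker–Varadhan with linear test functions bounds the conditional KL divergence below by $h|U_\tau-\bar v|^2/4$. Hence

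$$\mathbb E\big[h|U_\tau-\bar v|^2;F_j\big]\le4\mathcal G_j.\tag{11}$$

Finally, $\delta_i\le2h|u_i-v_-|^2+2h|U_{i-1}-v_-|^2$. The event $\{\tau=i\}$ depends neither on the coin at $i$ nor on later marks. Averaging over these as in Step 1 gives

$$\mathbb E[\delta_\tau;\tau\in\mathcal I_j]\le4e\,\mathbb E\big[h|U_\tau-v_-|^2;F_j\big].$$

Write $U_\tau-v_-=(U_\tau-\bar v)+(\bar v-v_-)$. By (11), Jensen's inequality and (10), $\Xi\le C\varepsilon\big(1+(y+\sqrt{dy})/\lambda\big)$. Together with Steps 2 and 3, this proves the proposition. ∎

**Proof of Proposition 4.1.** Use Lemma B.2 with $d=R=1$, $S=\infty$, $\mu=\sqrt M$, $t^-=1/M$ and $\vartheta=-2a$. Then $Y_t=\sqrt MX_t-Mt/2$. Looking at time $1/M$ alone gives $\beta\le\Pr(\mathcal N(0,1)<1/2-a)$.

Under $\mathbb B$, $e^{Y_t/2}$ is a supermartingale with mean $e^{-Mt/8}$. The maximal inequality from time $1/(cM)$ onward gives $\alpha\le c+e^{a-1/(8c)}$. Choose $\pi$ small, then $a$ large, then $c$ small. ∎

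**Proof of Proposition 4.2.** Cauchy–Schwarz and Jensen's inequality give $\rho\ge1/N_{\rm train}$. Hence $N_{\rm train}\le c^2d$ and $\rho\ge1/M$.

Take $\delta$ from Lemma B.3, and put $H=6N_{\rm train}/\delta$ and $S=d/H$. For small $c$ we have $S\ge2$ and $H\le M$. Set $t^-=\lfloor M/2\rfloor/M\ge1/3$ and $t^+=2t^-$, and draw $\mu\sim\mathcal N(0,I/S)$.

Up to time $t^+$, the planted law is that of a Brownian motion together with its value $X_S=S\mu$. So (H1) holds with distance zero. With $\zeta_t=(X_S-X_t)/\sqrt{S-t}$,

$$Y_t=g(t)+\tfrac12\big(|\zeta_0|^2-|\zeta_t|^2\big),\qquad g(t)=\tfrac d2\log\tfrac S{S-t}.$$

For $t\le t'$, corresponding coordinates of $\zeta_t$ and $\zeta_{t'}$ have squared correlation $(S-t')/(S-t)$. Therefore

$$\mathrm{Var}(Y_{t'}-Y_t)=\frac{d(t'-t)}{S-t}\le2\big(g(t')-g(t)\big).$$

The function $g$ is convex with $H/2\le g'\le H$. This gives (H2), with $\ell\ge H/6=N_{\rm train}/\delta$. Finally,

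$$\Gamma(T_M)\le\mathbb E\Gamma(T)=4H^2\rho/d\le144c^2/\delta^2.$$

So (H3) holds for small $c$, and Lemma B.3 applies. ∎

**Proof of Proposition 4.3.** Let $t^*=1-1/M$, and set $u(x,t)=ax$ for $t\ne t^*$, with $a>0$ small. On a grid containing $t^*$, the variable $X_{t^*}$ is a centered Gaussian. Its variance is

$$v=t^*+a\Big(t^{*2}-\sum_{t_n<t^*}\Delta t_n^2\Big)+O(a^2),$$

uniformly over grids.

Let $v_*$ be this variance for $T_M$, and set $u(x,t^*)=a\exp(x^2/(4v_*))$. Since $\mathbb Q=\mathbb B$, we have $G=\frac12\sum_n\Delta t_n\mathbb E|u|^2$, which is infinite on $T_M$.

A grid with fewer than $M$ steps that contains $t^*$ has at most $M-2$ steps before $t^*$. Their squares sum to at least $t^{*2}/(M-2)$, compared with $t^{*2}/(M-1)$ for $T_M$. So $1-v/v_*\ge c_Ma$ for some $c_M>0$, and

$$\mathbb E\,u(X_{t^*},t^*)^2=a^2(1-v/v_*)^{-1/2}=O_M(a^{3/2}).$$

All other times contribute $O(a^2)$, including those after $t^*$, since the second moments of the chain stay bounded. Let $a\to0$. ∎

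### B.4 Technical lemmas

**Lemma B.1** (Two cheap velocities are close). *Let $\kappa=\kappa_{t,h}(x,v)+\kappa_{t,h}(x,v')$ and $s=t(1-t)$.*

*(a) For every target, $\min\{1,h|v-v'|^2\}\le9\kappa$.*

*(b) If $p$ is a mixture of $K$ Gaussians, there is a function $\Phi\ge0$ with $\mathbb E_{\mathbb Q}e^{\Phi(X_t,t)}\le K$ such that, whenever $h\le s/4$,*

$$h|v-v'|^2\le12\kappa+48(h/s)\,\Phi(x,t).$$

*If $p$ is log-concave, this inequality holds with $\Phi=0$.*

*Proof.* (a) The squared Hellinger distance $\int(\sqrt q-\sqrt{q'})^2$ is at most the KL divergence. The triangle inequality gives $1-e^{-h|v-v'|^2/8}\le\kappa$. Now use $1-e^{-z/8}\ge\min\{1,z\}/9$.

(b) Write $p=\sum_kw_kp_k$ with each $p_k$ log-concave. Let $q_k$ be the density of $X_t$ for component $k$.

Given the component and $X_t=x$, the density of $X_1$ is proportional to $p_k(z)e^{-|x-tz|^2/(2s)}$. This is $(t^2/s)$-strongly log-concave, hence sub-Gaussian with variance proxy $s/t^2$ (Bakry et al., 2014, §5.4 and §5.7).

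Given also $X_1$, the increment $X_{t+h}-x$ is Gaussian with mean $h(X_1-x)/(1-t)$ and covariance at most $hI$. Within a component, the increment is therefore sub-Gaussian with proxy $h+h^2/s\le2h$. Its mean is $hb_k$, where $b_k=x/t+\nabla\log q_k(x)$.

Draw two labels $j,k$ independently from the posterior given $X_t=x$, and define

$$\Phi(x,t)=\log\mathbb E\exp\big(s|b_j-b_k|^2/16\big).$$

This vanishes when there is one component. Apply Donsker–Varadhan to two independent increments $\Delta,\Delta'$, with test function $\langle z,\Delta-\Delta'\rangle$:

$$\begin{aligned}\kappa&\ge h\langle z,v-v'\rangle-2h|z|^2-\log\mathbb Ee^{h\langle z,b_j-b_k\rangle}\\&\ge h\langle z,v-v'\rangle-3h|z|^2-(4h/s)\Phi.\end{aligned}$$

The second line uses $\langle z,b\rangle\le|z|^2+|b|^2/4$ and Jensen's inequality. Taking $z=(v-v')/6$ gives the stated bound.

For the moment bound, $\sum_iw_iq_i\ge\sqrt{w_jq_jw_kq_k}$ implies

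$$\mathbb E_{\mathbb Q}e^\Phi\le\sum_{j,k}\sqrt{w_jw_k}\int\sqrt{q_jq_k}\,\exp\big(s|\nabla\log(q_j/q_k)|^2/16\big)\,dx.$$

As $(\sum_k\sqrt{w_k})^2\le K$, it suffices to show that each integral is at most 1 for Gaussian components.

The Gaussian proportional to $\sqrt{q_jq_k}$ has covariance at least $sI$. Choose affine coordinates in which it is standard and $q_j,q_k$ are product measures. Then $s|\nabla\log(q_j/q_k)|^2$ is at most the squared norm of the gradient in the new coordinates.

In each coordinate the two densities are proportional to $\exp(-x^2/2\pm(bx-rx^2/2))$, for some $b\in\mathbb R$ and $|r|<1$. That coordinate contributes the factor

$$(1-r^2)^{1/4}\,e^{-b^2/(2-2r^2)}\cdot(1-r^2/2)^{-1/2}\,e^{b^2/(4-2r^2)}\le1.\qquad∎$$

**Lemma B.2** (Loss and error of a threshold drift). *Let $p,V,u$ be as in (7), and let $a>0$. For independent $T$ and $X\sim\mathbb B$, put*

$$\alpha=\Pr\big(V(X_t,t)>0\text{ for some }t\in T\big),\qquad\beta=\Pr\big(V(X_t,t)<a\text{ for all }t\in T_M\big).$$

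*Then*

$$\begin{aligned}\mathcal L(u)&\le2\pi+\alpha\log(Re^{-\vartheta}/\pi)+\mathbb E\Gamma(T),\\ \mathrm{Err}(u)&\ge1-\pi-\alpha-\beta-e^{-a}-\sqrt{\Gamma(T_M)}.\end{aligned}$$

*Up to arbitrarily small additive errors, the same bounds hold for a smooth, compactly supported drift.*

*Proof.* Fix a grid and write $V_n=V(X_{t_n},t_n)$. Let $\widetilde{\mathbb P}_T$ take a Brownian step when $V_n=0$, and otherwise an exact step of $\mathbb Q_{\mu_k}$ for the maximizing $k$. Then $\mathrm{KL}(\mathbb P_T\|\widetilde{\mathbb P}_T)\le\Gamma(T)$.

The likelihood ratio of such a step against $\mathbb B$ is either 1 or $\Lambda_{\mu_k}(X_{t_{n+1}},t_{n+1})/\Lambda_{\mu_k}(X_{t_n},t_n)$. In both cases it is at most $e^{V_{n+1}-V_n}$. Since $V_0=0$,

$$\frac{d\widetilde{\mathbb P}_T}{d\mathbb B}\le e^{V_N},\qquad\text{and }e^{-V_n}\text{ is a }\widetilde{\mathbb P}_T\text{-supermartingale}.\tag{12}$$

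*Loss.* By (12),

$$G(u,T)\le\Gamma(T)+\mathbb E_{\mathbb P_T}[V_N-\log f(X_1)].$$

The integrand is at most $-\log(1-\pi)\le2\pi$ when $V_N=0$. It is at most $\log(Re^{-\vartheta}/\pi)$ when $V_N>0$. The chain is Brownian until $V_n$ first becomes positive, so $\mathbb E\,\mathbb P_T(V_N>0)\le\alpha$.

*Error.* Take $T=T_M$. On $\{V_M=0\}$ the density in (12) is at most 1. So paths with $V_M=0$ that never reach level $a$ have $\widetilde{\mathbb P}_{T_M}$-probability at most $\beta$. By optional stopping, paths that reach level $a$ and end with $V_M=0$ have probability at most $e^{-a}$. Pinsker's inequality gives

$$\mathbb P_{T_M}(V_M>0)\ge1-\beta-e^{-a}-\sqrt{\Gamma(T_M)}.$$

Every grid contains 1, so the set $\{V(\cdot,1)>0\}$ has $p$-measure at most $\pi+\alpha$.

*Smoothing.* Let $\chi$ be a smooth, compactly supported cutoff equal to 1 near the origin. Let $\chi_{k,\nu}$ increase smoothly from 0 to 1 on $[t_k^--1/\nu,\,t_k^-]$. Define

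$$u_\nu(x,t)=\frac{\chi(x/\nu)}{\nu}\,\nabla\log\Big(1+\sum_k\chi_{k,\nu}(t)\big(e^{-\vartheta}\Lambda_{\mu_k}(x,t)\big)^\nu\Big).$$

These drifts satisfy a common linear growth bound and, for large $\nu$, vanish at $t=0$. For each $t>0$, they converge to $u(\cdot,t)$ locally uniformly off the closed null set of ties in (7).

The states at positive times have densities. By induction, the chains driven by a common Brownian motion $W$ converge almost surely. Grönwall's inequality bounds them by a multiple of $1+\sup_t|W_t|$, uniformly in $\nu$ and in the grid.

Since $\log f$ has at most quadratic growth, dominated convergence in (2) gives $\mathcal L(u_\nu)\to\mathcal L(u)$. The error bound passes to the limit because $\{V(\cdot,1)>0\}$ is open. ∎

**Lemma B.3** (Random codebooks). *For every $\varepsilon\in(0,1)$ there is $\delta\in(0,1)$ with the following property. If a $(\delta,\ell)$-hidden ensemble exists, then (4) holds for a target of the form (7) with at most $e^{3\ell}$ components and a smooth, compactly supported drift.*

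*Proof.* Put

$$\pi=\varepsilon/20,\qquad a=\log(1/\pi),\qquad b=3/\pi,\qquad A=e^{a+b}/\pi.$$

Draw $\vartheta$ uniformly from $[\ell_0+\ell/3,\ \ell_0+2\ell/3]$. Then draw $R=\lceil Ae^\vartheta\rceil\le2Ae^\vartheta$ independent codewords.

Since $\ell\ge1/\delta$, taking $\delta$ small ensures $a\le\ell/6$ and $R+1\le e^{3\ell}$. By (H2) and Chebyshev's inequality,

$$\overline{\mathbb Q}\big(|Y_{t^\pm}-g(t^\pm)|\ge\ell/6\big)\le216/\ell.\tag{13}$$

Below, $\Pr$ denotes the null law and $\overline{\mathbb E}$ the planted expectation.

*The training grid rarely sees a crossing.* Fix a codeword's window and a time $t$ in it. A change of measure gives

$$e^\vartheta\Pr(Y_t>\vartheta)=\overline{\mathbb E}\big[e^{\vartheta-Y_t};Y_t>\vartheta\big].$$

The average of this over $\vartheta$ is at most $3/\ell$.

For later times, the maximal inequality, the same change of measure and (13) give

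$$e^\vartheta\Pr\Big(\sup_{t\ge t^+}Y_t>\vartheta\Big)\le\overline{\mathbb E}\min\{1,e^{\vartheta-Y_{t^+}}\}\le e^{-\ell/6}+\frac{216}{\ell}\le\frac{222}{\ell}.$$

A union bound over codewords and grid points, followed by (H3), yields

$$\mathbb E\alpha\le2A\,\frac{3\,\mathbb E|T\cap\mathcal J|+222}{\ell}\le450A\delta.$$

*The fine grid usually sees a crossing.* Let $\tau_k$ be the first time in $T_M\cap[t_k^-,t_k^+]$ at which $Y^k_t\ge\vartheta+a$, or $\infty$ if there is none. Define

$$F_k=\{\tau_k<\infty,\ Y^k_{\tau_k}\le\vartheta+a+b\},\qquad E_k=F_k\cap\{\tau_j>\tau_k\text{ for all }j\ne k\}.$$

Given $\vartheta$, the events $E_k$ are disjoint and equally likely under the null law. So each has probability at most $1/R$.

Now plant codeword 1, leaving $\vartheta$ and the other codewords independent of it and of the path. Given all codewords, $E_1$ is determined by the path up to $\tau_1$. Optional stopping gives

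$$\overline{\mathbb Q}(E_1\mid\vartheta)=\mathbb E\big[e^{Y^1_{\tau_1}};E_1\mid\vartheta\big]\le e^{\vartheta+a+b}/R\le\pi.$$

The event $E'=\{\tau_j=\infty\text{ for all }j\ge2\}$ does not involve codeword 1, and its null probability is at least $\mathbb E\beta$. By (H1), $\overline{\mathbb Q}(E')\ge\mathbb E\beta-\delta$. Since $F_1\cap E'\subset E_1$,

$$\mathbb E\beta\le\pi+\delta+\overline{\mathbb Q}(F_1^c).$$

Outside the two events in (13), $Y^1$ starts its window below $\vartheta+a$ and ends above it. In that case $F_1$ can fail only if some fine step in the window satisfies $Y_t<\vartheta+a<Y_{t+1/M}-b$.

Let $\Delta_i$ be the increments of $Y^1$ over these steps. By (H2), $\overline{\mathbb E}\sum_i\Delta_i^2\le4\ell$. Averaging over $\vartheta$ and using $(z-b)_+\le z^2/(4b)$, the probability of such a step is at most

$$\frac3\ell\,\overline{\mathbb E}\sum_i(\Delta_i-b)_+\le\frac3b=\pi.$$

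Hence $\mathbb E\beta\le2\pi+433\delta\le3\pi$ for small $\delta$.

*Choice of an instance.* By Markov's inequality, some realization has both $\alpha\le1350A\delta$ and $\beta\le9\pi$. For it, Lemma B.2 gives

$$\mathcal L(u)\le2\pi+1350A\delta\log(2A/\pi)+\delta,\qquad \mathrm{Err}(u)\ge1-11\pi-1350A\delta-\sqrt\delta.$$

For $\delta$ small in terms of $\varepsilon$, both inequalities in (4) are strict. They therefore survive smoothing. ∎
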